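# The Donoho–Johnstone Oracle Inequality for Correlated Designs in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an orthogonal design, thresholding comes within a factor $2\log p$ of the ideal risk of variable selection. For a correlated design, the known guarantees for the lasso and for iterative thresholding multiply this factor by a condition number $\kappa$. We show that the multiplication can be avoided. Our procedure screens the variables at a low threshold, orthogonalizes the survivors symmetrically, and then applies a rule designed for the orthogonal case. It runs in polynomial time. For every full-rank design and every coefficient vector, its risk inflation is at most $(\sqrt{2\log p}+11\sqrt{\kappa L})^2$, where $L\asymp\log(\kappa\log p)$. The orthogonal constant is therefore attained whenever $\kappa=o(\log p/\log\log p)$. For bounded $\kappa$, the same construction attains the minimax prediction risk $2\sigma^2k\log(p/k)$, constant included, without knowing the sparsity $k$. We also treat $p>n$. In contrast, there are designs on which iterative thresholding from zero loses a factor of order $\kappa$, however it is tuned.

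## 1 Introduction

Consider the model $y=X\beta+\sigma\xi$, where $X=[x_1,\dots,x_p]$ is $n\times p$, $\xi\sim N(0,I_n)$, and $\sigma$ is known. Write $\Sigma=X^TX$ and $\Sigma_T=X_T^TX_T$, and let $P_T$ be the projection onto the span of $X_T$. The *ideal risk*
$$R(\beta)=\min_T\big\{\|X\beta-P_TX\beta\|^2+\sigma^2|T|\big\}$$
is the prediction risk of least squares on the best subset. When $\Sigma=I$, soft-thresholding has risk at most $(2\log p+1)(\sigma^2+R(\beta))$, and the constant 2 cannot be lowered (Donoho & Johnstone [8]).

She [21] introduced thresholding-based iterative selection procedures (TISP) in order to carry the orthogonal theory over to general designs. That paper states the oracle inequality for a wide class of rules when $\Sigma=I$, and leaves further risk oracles to future work.

Two kinds of answers are available. Searching or averaging over all subsets gives a factor $O(\log p)$ for every design, in exponential time [9, 19]. The lasso and iterative thresholding are fast, but their bounds contain $\log p$ multiplied by a condition number or an inverse restricted eigenvalue [3, 14, 22]. Lower bounds show that a loss of this kind is real for separable penalties [1, 26] and for polynomial-time estimators with exactly sparse output [25].

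This paper shows that in polynomial time the condition number $\kappa$ of $\Sigma$ need only enter *additively*. We construct an estimator with
$$E\|X\hat\beta-X\beta\|^2\le\big\{2\log p+o(\log p)+O(\kappa\log(\kappa\log p))\big\}\,\big(\sigma^2+R(\beta)\big)\qquad\text{for all }\beta. \tag{1.1}$$
The correlations may have any pattern, and no minimum signal strength or randomness in $\beta$ is assumed.

Section 2 explains the idea. Section 3 defines the procedure and states the stability result behind it. Section 4 gives the oracle inequality and the minimax results. Section 5 compares with TISP, and Section 6 discusses what remains open. Proofs are in the Appendix.

## 2 Motivation – From Correlated Designs Back to Orthogonal Designs

Take $\sigma=1$, and scale $X$ so that
$$I\preceq\Sigma\preceq\kappa I. \tag{2.1}$$
Rescaling columns changes neither the loss nor $R(\beta)$, so the most favorable scaling may be used.

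There are two obvious ways to reach an orthogonal problem. The first is to threshold the least squares coefficients at $\sqrt{2\log p}$. Each coefficient lost in this way can cost a multiple of $\kappa\log p$ in prediction. The second is to use the orthonormal basis $X\Sigma^{-1/2}$. The noise is then white and the loss is Euclidean, but the mean $\Sigma^{1/2}\beta$ need not be sparse.

If the support $S$ were known, the basis $X_S\Sigma_S^{-1/2}$ would have neither defect. Our main observation is that the coordinates of a fixed vector in this basis hardly move when a *random* sample of other columns is added. The sample may contain a small constant fraction of all the variables.

Such a sample is what a *low* threshold produces. A threshold that does not grow with $p$ admits many false variables, but it admits them at random. A true variable that fails to pass is small, and its cost contains no $\log p$. After the survivors are orthogonalized, a high threshold removes the false ones at the orthogonal price.

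## 3 Screening, Orthogonalization and Thresholding (SOT)

### 3.1 Rules for the Orthogonal Design

We say that a rule $\eta:\mathbb R^p\to\mathbb R^p$ has *risk function* $r$ if $r$ is nondecreasing and, for $g\sim N(0,I_p)$,
$$\big(E\|\eta(\theta+g)-\theta\|^2\big)^{1/2}\le r(x)+2\|\theta-\theta'\|\qquad\text{whenever }\|\theta'\|_0\le x. \tag{3.1}$$
At noise level $s$ we use $\eta_s(v)=s\,\eta(v/s)$. A vector with fewer than $p$ coordinates is padded with independent noise, and the padded outputs are discarded. This preserves (3.1).

Throughout, $p\ge2$, $\tau=\sqrt{2\log p}$ and $\ell=(\tau+1)^2$. As in [21], a scalar rule is *sandwiched* at level $\tau$ if its value always lies between those of soft- and hard-thresholding at $\tau$. SCAD-thresholding is an example.

**Proposition 3.1.**

(a) *A rule sandwiched at level $\tau$, applied coordinatewise, has risk function $r(x)^2=\ell(x+1)$.*

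(b) *Let $\eta$ be the SLOPE estimator with weights $\lambda_i=\Phi^{-1}(1-i/4p)$. For every $\varepsilon>0$ there is $C_\varepsilon$ such that $\eta$ has a risk function with*
$$r(x)^2=(2+\varepsilon)\,x\log(ep/x)+C_\varepsilon x,\qquad 1\le x\le p,$$
*extended by constants outside $[1,p]$.*

### 3.2 SOT and Its Stability

Assume (2.1) and $\sigma=1$; a general $\sigma$ is handled by rescaling. The procedure takes a rule $\eta$ and two parameters $\alpha>0$ and $t\ge1$. Put $s^2=2(1+1/\alpha)$.

1. **Split.** Draw independent centered Gaussian vectors $\xi_1,\xi_2,\xi_3$ with covariances $I_n$, $(1+1/\alpha)(I-\Sigma^{-1})$ and $(1+1/\alpha)I_p$. Set
$$y^\circ=y+\sqrt\alpha\,\xi_1,\qquad z^\pm=\Sigma^{-1}X^T(y-\xi_1/\sqrt\alpha)+\xi_2\pm\xi_3 .$$
2. **Screen.** Set $U=\{j:|z_j^+|>2st\}$, and compute the pilot estimate $\tilde\beta=\eta_s(z^-)$.
3. **Orthogonalize.** Set $Q=X_U\Sigma_U^{-1/2}$.
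4. **Threshold.** Compute $\hat\theta=\eta_{\sqrt{1+\alpha}}\big(Q^T(y^\circ-X\tilde\beta)\big)$. Return the vector $\hat\beta$ supported on $U$ with $X\hat\beta=Q(Q^TX\tilde\beta+\hat\theta)$.

For the rules above, the cost is $O(np^2+p^3)$ arithmetic operations. Computing covariances shows that
$$y^\circ\sim N(X\beta,(1+\alpha)I_n),\qquad z^+,z^-\sim N(\beta,s^2I_p), \tag{3.2}$$
and that the three vectors are independent. If $Ey$ is not in the span of $X$, define $\beta$ by projecting $Ey$ onto that span. All the quantities used in Steps 2–4 then have the same distribution as before.

For $\nu\in\mathbb R^n$ and a set $A$, let $\theta^A(\nu)\in\mathbb R^p$ equal $\Sigma_A^{-1/2}X_A^T\nu$ on $A$ and zero elsewhere.

**Theorem 3.1.** *Assume (2.1), and fix $\nu$ and $S$. Let $U\supseteq S$ be a random set with $P(j\in U)\le q$ for each $j\notin S$. Then*
$$E\|\theta^U(\nu)-\theta^S(\nu)\|^2\le q\kappa\|\nu\|^2 .$$

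The bound does not involve $p$, $|S|$ or $|U|$.

### 3.3 Related Work

The closest sharp result is that of Su & Candès [23]. They show that SLOPE attains $2\sigma^2k\log(p/k)$ for orthogonal designs and for Gaussian designs with independent columns. We use their orthogonal result as an ingredient. Johnstone & Silverman [12] study thresholding under correlated noise, with the loss measured on the coefficients.

Chandrasekaran, Meka & Stavropoulos [6] allow very ill-conditioned designs, for random supports, and obtain a rate of order $n^{-1/2}$. We require moderate conditioning, and obtain the optimal rate and constant for every $\beta$. Our estimates are not $k$-sparse, so they do not conflict with the hardness result of [25].

The individual steps have precedents. Symmetric orthogonalization is due to Löwdin [15], and Zuber & Strimmer [27] apply it to the full design to rank variables. Graphlet screening [10] uses the fact that false survivors of a screen form small groups when the Gram matrix is nearly sparse. That small random principal submatrices are well behaved is the theme of Bourgain & Tzafriri [4]. Splitting a Gaussian response by adding and subtracting noise is standard [13]. To our knowledge, Theorem 3.1 and the resulting additive dependence on $\kappa$ are new.

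## 4 Prediction via SOT

### 4.1 Risk Oracles

The first result transfers any orthogonal risk bound to a correlated design.

**Theorem 4.1.** *Assume (2.1) and $\sigma=1$, and let $\eta$ have risk function $r$. For any $\beta$ and any set $T$ with $|T|\le k$, put $B=\|\beta_{T^c}\|$. Then SOT satisfies*
$$E\|X\hat\beta-X\beta\|^2\le\Big[\sqrt{1+\alpha}\;r\Big(k+\frac{B^2}{s^2t^2}\Big)+2\kappa e^{-t^2/4}\big(s\,r(k)+2B\big)\Big]^2+\kappa\big(9s^2t^2k+B^2\big).$$

The first term in the bracket is the orthogonal risk. The second is made small by taking $t^2$ of order $\log\kappa$. The last term is the cost of screening, and it does not depend on $p$.

**Corollary 4.1.** *Assume (2.1), and let $L=\log(\kappa\ell)$. Run SOT with any rule sandwiched at level $\tau$, with $t=2\sqrt L$ and $\alpha=t\sqrt{22\kappa}/(\tau+2)$. Then for every $\beta\in\mathbb R^p$,*
$$E\|X\hat\beta-X\beta\|^2\le\Big(\sqrt{2\log p}+11\sqrt{\kappa L}\Big)^2\big(\sigma^2+R(\beta)\big).$$

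This gives (1.1). If $\kappa=o(\log p/\log\log p)$, the factor is $(2+o(1))\log p$. Proposition 4.1 below shows that no estimator does better, on any such design.

### 4.2 Minimax Risk and Large $p$

We now allow $p>n$. The design satisfies the *sparse Riesz condition* SRC$(m,\kappa)$ of Zhang & Huang [24] if
$$I\preceq\Sigma_T\preceq\kappa I\qquad\text{for all }|T|\le m.$$
Condition (2.1) is the case $m=p$. When $m<p$, we first run the lasso at a low threshold and then apply SOT to the selected columns.

**Theorem 4.2.** *Fix $\kappa\ge1$ and $\varepsilon\in(0,1)$. There is $C=C(\kappa,\varepsilon)$ with the following property. If $X$ satisfies SRC$(m,\kappa)$ with $\sqrt p\le m\le p$, then a polynomial-time estimator that does not depend on $k$ satisfies*
$$\sup_{\|\beta\|_0\le k}E\|X\hat\beta-X\beta\|^2\le\sigma^2k\big\{(2+\varepsilon)\log(ep/k)+C\log(ep/m)\big\}$$
*for all $1\le k\le m/(200\kappa)$.*

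Let $M(N,k)$ be the minimax risk for estimating a $k$-sparse mean from one observation $N(\theta,I_N)$. It is known that $M(N,k)=(2+o(1))\,k\log(N/k)$ as $N/k\to\infty$ [7, 11].

**Proposition 4.1.** *There is an absolute constant $c>0$ such that, under SRC$(m,\kappa)$ and for every $\delta\in(0,1)$,*
$$\inf_{\hat\beta}\sup_{\|\beta\|_0\le k}E\|X\hat\beta-X\beta\|^2\ge\frac{1-\delta}{1+\delta}\,\sigma^2M\big(\lceil c(\delta/\kappa)^4m\rceil,k\big).$$

To see that Corollary 4.1 is sharp, take $m=p$ and $k\to\infty$ with $\log k=o(\log p)$, and note that $R(\beta)\le k\sigma^2$ for $k$-sparse $\beta$. Combining the proposition with Theorem 4.2 gives the following.

**Corollary 4.2.** *Let $\kappa$ be fixed and $\log(ep/m)=o(\log(p/k))$. For every sequence of designs satisfying SRC$(m,\kappa)$, the minimax prediction risk over $k$-sparse vectors is*
$$(2+o(1))\,\sigma^2k\log(p/k).$$
*For each $\varepsilon>0$, it is attained within a factor $1+\varepsilon$, in polynomial time and without knowledge of $k$.*

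For full-rank designs with bounded condition number, the hypothesis is simply $k=o(p)$. For Gaussian designs with a known covariance, $p$ may be much larger than $n$, and the same constant holds for the test error.

**Theorem 4.3.** *Let the rows of $X$ be independent $N(0,\Gamma)$, where $\Gamma$ is known and $I\preceq\Gamma\preceq\kappa I$ with $\kappa$ fixed. Suppose $k\ge1$, $k/p\to0$ and $k\log p/n\to0$. For every $\varepsilon>0$ there is a polynomial-time estimator, not depending on $k$, with the following property. For every sequence of $k$-sparse vectors $\beta$ there are events $\mathcal E_n$ with $P(\mathcal E_n)\to1$ such that, for large $n$,*
$$E\big[(\hat\beta-\beta)^T\Gamma(\hat\beta-\beta);\,\mathcal E_n\big]\le(2+\varepsilon)\,\frac{\sigma^2k\log(p/k)}{n}.$$

This is the constant that Su & Candès [23] obtained, and showed to be optimal, for $\Gamma=I$.

## 5 TISP Revisited: An Example

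Could a good rule and good tuning give TISP the same guarantee? With $k_0=\|X\|_2$, TISP is the iteration
$$\beta^{(i+1)}=\Theta\big(\beta^{(i)}+X^T(y-X\beta^{(i)})/k_0^2;\ \lambda/k_0^2\big).$$
We take $\Theta(\cdot;\lambda)$ to be sandwiched at level $\lambda$. The following design is of the type used in [5, 26]. Let $p$ be even, and let $\Sigma$ be block diagonal with blocks
$$\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix},\qquad\rho=\frac{\kappa-1}{\kappa+1}.$$
Its condition number is $\kappa$.

**Proposition 5.1.** *Let $\sigma=1$ and $1\le\kappa\le p^{1/4}$. There is a vector $\beta$ with $R(\beta)\le2$ for which the following holds with probability tending to one as $p\to\infty$. Every fixed point $\hat\beta$ that TISP reaches from zero, directly or by warm starts along decreasing thresholds, satisfies*
$$\|X\hat\beta-X\beta\|^2\ge\tfrac14(\kappa+1)\log p .$$
*The rule and the thresholds may depend on the data.*

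This covers the lasso, Hard-TISP and SCAD-TISP. For $\kappa=\sqrt{\log p}$, their risk inflation is at least of order $(\log p)^{3/2}$, while that of SOT is $(2+o(1))\log p$.

## 6 Discussion

For prediction, the orthogonal theory survives moderate correlation with its constants intact, and the estimator that achieves this is cheap. Two thresholds are involved. The low one decides which variables take part in the orthogonalization, and the high one decides what is kept. The auxiliary noise is not a statistical necessity: by Jensen's inequality, averaging SOT over it can only lower the risk.

The results have limits. The lower-order term in Corollary 4.1 is large for moderate $p$, and we make no claim about performance in small samples. SOT is a predictor, and its support is much larger than that of $\beta$. Gaussian noise with known variance is used in Step 1.

Two questions remain open. We do not know the largest $\kappa$ for which the constant $2\log p$ is attainable in polynomial time. We also do not know whether the term $C\log(ep/m)$ in Theorem 4.2 can be avoided for fixed designs with $m\le p^{1-c}$.

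## Appendix A: Proofs

We take $\sigma=1$, except in A.5. Below, $\varphi$ is the standard normal density.

### A.1 Proofs of Proposition 3.1 and Theorem 3.1

**Proposition 3.1(a).** Let $v=\theta+g$ be scalar. Since $|\Theta(v)-v|\le\tau$, the risk is at most $(\tau+1)^2=\ell$.

Also, $\Theta(v)$ lies between $0$ and $v$, and it vanishes for $|v|<\tau$. Hence the risk is at most $\theta^2+h(\theta)$, where $h(\theta)=E[g^2;\,|\theta+g|\ge\tau]$. With $G(x)=x^2\varphi(x)$ we have
$$h''(\theta)=G'(-\tau-\theta)-G'(\tau-\theta),\qquad |G'(x)|\le(2|x|+|x|^3)\varphi(x)\le1 .$$
As $h$ is even, $h(\theta)\le h(0)+\theta^2$. Moreover
$$p\,h(0)=2p\{\tau\varphi(\tau)+\Phi(-\tau)\}\le\tau+1\le\ell .$$
Use the first bound on the support of $\theta'$ and the second off it. The total risk is at most $\ell(x+1)+2\|\theta-\theta'\|^2$, which implies (3.1).

**Proposition 3.1(b).** SLOPE is a proximal map of a convex function, so it is 1-Lipschitz. Therefore
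$$\|\eta(\theta+g)-\theta\|\le\|\eta(\theta'+g)-\theta'\|+2\|\theta-\theta'\|,$$
and it suffices to bound the maximal risk over $k$-sparse vectors.

By Theorem 1.1 of [23], this risk is $(2+o(1))k\log(p/k)$ along every sequence with $k/p\to0$. So it is at most $(2+\varepsilon)k\log(p/k)$ once $p/k\ge K(\varepsilon)$. For $p/k<K(\varepsilon)$, use $\|\eta(v)-v\|^2\le\sum_i\lambda_i^2\le Cp$ to bound the risk by $C_\varepsilon k$. ∎

**Theorem 3.1.** Put $V=U\setminus S$. For $u>0$, define the ridge fit on $S$ and its residual,
$$b_u=(\Sigma_S+uI)^{-1}X_S^T\nu,\qquad w_u=\nu-X_Sb_u=(I+X_SX_S^T/u)^{-1}\nu .$$
Both are nonrandom, and $\|w_u\|\le\|\nu\|$. Order $U$ as $(S,V)$. Checking the two blocks separately gives
$$X_U^T\nu-(\Sigma_U+uI)\binom{b_u}{0}=\binom{0}{X_V^Tw_u}.$$
Since $\Sigma_U\succeq I$, it follows that
$$\Big\|(\Sigma_U+uI)^{-1}X_U^T\nu-\binom{b_u}{0}\Big\|\le\frac{\|X_V^Tw_u\|}{1+u}.$$
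The inclusion probabilities give
$$E\|X_V^Tw_u\|^2\le q\|X^Tw_u\|^2\le q\kappa\|\nu\|^2 .$$
Apply the formula $A^{-1/2}=\pi^{-1}\int_0^\infty u^{-1/2}(A+uI)^{-1}du$ to $\Sigma_U$ and to $\Sigma_S$. Minkowski's integral inequality yields
$$\big(E\|\theta^U(\nu)-\theta^S(\nu)\|^2\big)^{1/2}\le\sqrt{q\kappa}\,\|\nu\|\cdot\frac1\pi\int_0^\infty\frac{du}{\sqrt u\,(1+u)}=\sqrt{q\kappa}\,\|\nu\|.\qquad∎$$

### A.2 Proofs of Theorem 4.1 and Corollary 4.1

**Theorem 4.1.** Let $\nu=X(\beta-\tilde\beta)$ and $\theta=Q^T\nu$. Since $P_UX\beta=Q(Q^TX\tilde\beta+\theta)$, the loss splits as
$$\|X\hat\beta-X\beta\|^2=\|\hat\theta-\theta\|^2+\|(I-P_U)X\beta\|^2. \tag{A.1}$$

*The second term.* It is at most $\kappa\|\beta_{U^c}\|^2$. Write $z^+=\beta+sg$. If $j\notin U$, then $|\beta_j|\le s(2t+|g_j|)$. Hence
$$E[\beta_j^2;\,j\notin U]\le\min\{\beta_j^2,\,9s^2t^2\}.$$
Summing over $T$ and over $T^c$ bounds the expected second term by $\kappa(9s^2t^2k+B^2)$.

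*The first term.* Let $S=T\cup\{j:|\beta_j|>st\}$, so that $|S|\le k+B^2/(st)^2$. For $j\notin S$,
$$P(j\in U)\le P(|g_j|>t)\le q:=e^{-t^2/2}.$$

Given $(z^+,z^-)$, (3.2) shows that $Q^T(y^\circ-X\tilde\beta)\sim N(\theta,(1+\alpha)I)$. Apply (3.1) conditionally, with $\theta'=\theta^{S\cap U}(\nu)$, and then take expectations using Minkowski's inequality:
$$\big(E\|\hat\theta-\theta\|^2\big)^{1/2}\le\sqrt{1+\alpha}\;r(|S|)+2\big(E\|\theta^U(\nu)-\theta^{S\cap U}(\nu)\|^2\big)^{1/2}.$$

Now condition on $z^-$ and $z^+_S$ instead. This fixes $\nu$ and $S\cap U$. It does not change the inclusion probabilities outside $S$, because the coordinates of $z^+$ are independent. By Theorem 3.1, the last expectation is at most $q\kappa E\|\nu\|^2$.

Finally, (3.1) applied to the pilot, with $\theta'=\beta_T$, gives
$$E\|\nu\|^2\le\kappa E\|\tilde\beta-\beta\|^2\le\kappa\big(s\,r(k)+2B\big)^2 .$$
Substituting these bounds in (A.1) proves the theorem. ∎

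**Corollary 4.1.** Let $T$ attain the minimum in $R=R(\beta)$, and let $k=|T|$. Since $\Sigma\succeq I$, we have $B\le\|X\beta-P_TX\beta\|$, so $k+B^2\le R$.

For $p\ge2$ we have $\ell\ge4.74$ and $L\ge1.55$, hence $t^2\ge6.2$. Also $s^2\ge2$ and $\kappa e^{-t^2/4}=1/\ell$. By Proposition 3.1(a),
$$r\big(k+B^2/(st)^2\big)\le\sqrt{\ell(R+1)},\qquad s\,r(k)+2B\le s\sqrt{2\ell(R+1)} .$$
Theorem 4.1 therefore bounds the risk divided by $R+1$ by
$$\Big(\sqrt{(1+\alpha)\ell}+\frac{2\sqrt2\,s}{\sqrt\ell}\Big)^2+9\kappa s^2t^2\le(1+\alpha)(\ell+1)+10s^2+9\kappa s^2t^2 .$$
Here we used $4\sqrt2\,s\sqrt{1+\alpha}\le(1+\alpha)+8s^2$ and $8/\ell\le2$. The right side is at most
$$(1+\alpha)(\tau+2)^2+22\kappa t^2(1+1/\alpha).$$
For the stated $\alpha$, this equals $(\tau+2+t\sqrt{22\kappa})^2$. Since $2+2\sqrt{22\kappa L}\le11\sqrt{\kappa L}$, the corollary follows. ∎

### A.3 Proof of Theorem 4.2

Constants $C$ depend only on $\kappa$ and $\varepsilon$. As in Step 1 of SOT, split $y$ into independent copies $y'\sim N(X\beta,(1+\varepsilon)I)$ and $y''=X\beta+e$. Here $e\sim N(0,v^2I)$ with $v^2=1+1/\varepsilon$. Put
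$$m_0=\lfloor m/(200\kappa)\rfloor\ge k,\qquad\lambda=6v\sqrt{\kappa\log(ep/m_0)}.$$
Then $\lambda^2\le C\log(ep/m)$.

Let $\hat b$ minimize $\frac12\|y''-Xb\|^2+\lambda\|b\|_1$, and let $W$ be its support. If $|W|>m/2$, return $\hat b$. Otherwise apply SOT to $(X_W,y')$ with the SLOPE rule, with $\alpha=\varepsilon$, and with $t$ chosen in Step 3 below.

Let $S$ be the support of $\beta$ and $h=\hat b-\beta$. Define $D=\|Xh\|$ if $|W|>m/2$, and $D=\|(I-P_W)X\beta\|$ otherwise. In both cases $D\le\|Xh\|$.

**Step 1: the lasso is sparse.** This step follows the standard lines of [2, 3, 24]. Let
$$\mathcal G=\Big\{e:\ \max_{|T|\le m_0}\|X_T^Te\|\le\tfrac\lambda2\sqrt{m_0}\Big\}.$$
We have $\|X_T^Te\|\le\sqrt\kappa\|P_Te\|$. Gaussian concentration and a union bound over $T$ then give $P(\mathcal G^c)\le\exp(-m_0)$.

Suppose $e\in\mathcal G$. Separating the $m_0$ largest entries of $X^Te$ from the others gives
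$$\langle e,Xh\rangle\le\tfrac\lambda2\big(\|h\|_1+\sqrt{m_0}\|h\|\big).$$
Together with the optimality condition for $\hat b$, this yields
$$\|Xh\|^2+\tfrac\lambda2\|h\|_1\le\tfrac52\lambda\sqrt{m_0}\|h\|. \tag{A.2}$$

We also use the transfer inequality of Oliveira [17],
$$\|Xh\|^2\ge\|h\|^2-\kappa\|h\|_1^2/(m-1).$$
To verify it, let $\|h\|_1=1$. Let $\bar h$ be the average of $m$ independent signed coordinate vectors, drawn with probabilities $|h_j|$ and signs $\operatorname{sgn}h_j$. Then $\bar h$ is $m$-sparse, so
$$0\le E\,\bar h^T(\Sigma-I)\bar h\le(1-1/m)\,h^T(\Sigma-I)h+\kappa/m .$$

By (A.2), $\|h\|_1\le5\sqrt{m_0}\|h\|$. Hence $\|Xh\|^2\ge\|h\|^2/2$, and (A.2) gives
$$\|Xh\|\le4\lambda\sqrt{m_0}. \tag{A.3}$$

Suppose $T\subseteq W$ has size $N$ with $m_0\le N\le m$. Then
$$\lambda\sqrt N=\|X_T^T(e-Xh)\|\le\tfrac\lambda2\sqrt N+4\lambda\sqrt{\kappa m_0},$$
so $N\le64\kappa m_0$. Therefore $|W|\le64\kappa m_0<m/3$ on $\mathcal G$.

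**Step 2: the lasso omits little.** Let $a(e)$ be the lasso estimate for the pure-noise response $e$. Step 1 with $\beta=0$ shows that on $\mathcal G$ every solution has support smaller than $m/3$. Since the fitted value is unique, so is the solution.

The lasso fit is a 1-Lipschitz function of the response. By SRC, for $e,e'\in\mathcal G$,
$$\|a(e)-a(e')\|\le\|X(a(e)-a(e'))\|\le\|e-e'\| .$$
The set $\mathcal G$ is symmetric and $a$ is odd on it. Extend $a_j$ to a 1-Lipschitz function on $\mathbb R^n$ and take the odd part. The result agrees with $a_j$ on $\mathcal G$ and has mean zero. The Gaussian Poincaré inequality gives
$$E[a_j(e)^2;\,\mathcal G]\le v^2 .$$

On $\mathcal G$, the vector $d=\hat b-\beta-a$ is $m$-sparse. Subtracting the two optimality conditions gives $\Sigma d=\lambda(\zeta_a-\zeta_b)$, where $\zeta_a$ and $\zeta_b$ are subgradients of $\|\cdot\|_1$ at $a$ and $\hat b$. For $j\notin S$ we have $d_j=\hat b_j-a_j$, so $d_j(\zeta_a-\zeta_b)_j\le0$. Thus
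$$\|d\|^2\le\|Xd\|^2\le2\lambda\sqrt k\,\|d\|,$$
that is, $\|d\|\le2\lambda\sqrt k$.

On $A=S\setminus W$ we have $\beta_A=-d_A-a_A$, and $D^2\le\kappa\|\beta_A\|^2$. Hence
$$E[D^2;\,\mathcal G]\le\kappa(8\lambda^2k+2v^2k).$$

Off $\mathcal G$, compare with the lasso fit at $e=0$, to which (A.3) applies. This gives $D\le\|P_{\{1,\dots,p\}}e\|+4\lambda\sqrt{m_0}$. By Cauchy–Schwarz,
$$E[D^2;\,\mathcal G^c]\le Cp\exp(-m_0/2)\le C,$$
because $m_0\ge\sqrt p/(400\kappa)$. Altogether,
$$ED^2\le C\lambda^2k. \tag{A.4}$$

**Step 3: apply SOT.** Take $t=C_1\lambda$, with $C_1=C_1(\kappa,\varepsilon)$ so large that
$$2\kappa s\exp(-t^2/4)\le\varepsilon,\qquad ED^2\le\varepsilon s^2t^2k .$$
This is possible by (A.4), and $t$ does not depend on $k$.

Condition on $y''$, and suppose $|W|\le m/2$. Let $\beta'$ be supported on $W$ with $X\beta'=P_WX\beta$. The vector $\beta-\beta'$ is $m$-sparse, so
$$\|\beta'_{W\setminus S}\|\le\|\beta-\beta'\|\le D .$$
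The loss equals $D^2+\|X(\hat\beta-\beta')\|^2$. Apply Theorem 4.1 to $X_W$ with $T=S\cap W$ and noise variance $1+\varepsilon$. Using $(x+x')^2\le(1+\varepsilon)x^2+(1+1/\varepsilon)x'^2$, the conditional risk is at most
$$(1+\varepsilon)^2(1+2\varepsilon)^2\;r\Big(k+\frac{D^2}{s^2t^2}\Big)^2+C(t^2k+D^2).$$
This also holds when $|W|>m/2$, since the loss is then $D^2$.

The function $r^2$ of Proposition 3.1(b) is concave on $[1,\infty)$, and $r((1+\varepsilon)k)^2\le(1+\varepsilon)r(k)^2$. By Jensen's inequality and (A.4), the risk is at most
$$(1+\varepsilon)^3(1+2\varepsilon)^2\,r(k)^2+C\lambda^2k .$$
Replacing $\varepsilon$ by a small multiple of itself completes the proof. ∎

### A.4 Proof of Proposition 4.1

We use the following consequence of the paving theorem ([16, Theorem 6.1]; see also [4]). For $\gamma\in(0,1)$, every symmetric $m\times m$ matrix $A$ with zero diagonal has a principal submatrix of order at least $c\gamma^4m$ and norm at most $\gamma\|A\|$.

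Take any $m$ columns of $X$ and normalize them to unit length. Their Gram matrix is $I+A$, where $A$ has zero diagonal and $\|A\|\le\kappa$. With $\gamma=\delta/\kappa$, we obtain a set $J$ of at least $c(\delta/\kappa)^4m$ normalized columns such that
$$(1-\delta)I\preceq\Sigma_J\preceq(1+\delta)I .$$

Restrict $\beta$ to be supported on $J$. The least squares estimate on $J$ is sufficient, and its covariance dominates $I/(1+\delta)$. It can therefore be simulated from an observation $N(\beta_J,I/(1+\delta))$. Projecting a prediction onto the span of $X_J$ does not increase its loss, and the loss is then at least $(1-\delta)\|\hat\beta_J-\beta_J\|^2$. The bound follows. ∎

### A.5 Proof of Theorem 4.3

Assume $\varepsilon<1/2$. Compute the lasso $\bar\beta$, at the usual tuning, from the first $\lceil\varepsilon n\rceil$ observations. By [3, 18], the vector $u=\Gamma^{1/2}(\beta-\bar\beta)$ satisfies
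$$\|u\|^2=O_P(\sigma^2k\log p/n)=o_P(\sigma^2).$$

Let $(X_2,y_2)$ be the remaining $N$ observations, and set
$$Z=X_2\Gamma^{-1/2},\qquad w=y_2-X_2\bar\beta,\qquad\tilde y=\Gamma^{1/2}\bar\beta+Z^Tw/N,\qquad\hat\sigma=\|w\|/N .$$
The estimator is that of Theorem 4.2 with $m=p$, applied to the design $\Gamma^{1/2}$, the response $\tilde y$ and the noise level $\hat\sigma$.

Given $\bar\beta$, the entries of $w$ are independent $N(0,v^2)$, where $v^2=\sigma^2+\|u\|^2$. Given $w$ as well, the rows of $Z$ are independent $N(uw_i/v^2,\ I-uu^T/v^2)$. Hence, conditionally,
$$\tilde y\sim N\Big(\Gamma^{1/2}\beta+(\chi-1)u,\ \hat\sigma^2\big(I-uu^T/v^2\big)\Big),\qquad\chi=\frac{\|w\|^2}{Nv^2}=1+O_P(N^{-1/2}).$$

This law differs from $N(\Gamma^{1/2}\beta,\hat\sigma^2I)$ only in the direction $u$. In that direction the standardized shift of the mean is $O_P(\|u\|/v)=o_P(1)$, and the variance ratio is $1-o_P(1)$. The conditional total variation distance therefore tends to zero in probability.

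Couple $\tilde y$ maximally with a vector $y^*$ whose conditional law is $N(\Gamma^{1/2}\beta,\hat\sigma^2I)$, and let
$$\mathcal E_n=\{\tilde y=y^*,\ \hat\sigma^2\le(1+\varepsilon)\sigma^2/N\}.$$
Then $P(\mathcal E_n)\to1$. Theorem 4.2, applied conditionally to $y^*$, bounds the expected loss on $\mathcal E_n$ by
$$\frac{(1+\varepsilon)\sigma^2k}{N}\big\{(2+\varepsilon)\log(ep/k)+C\big\}.$$
Since $N\sim(1-\varepsilon)n$ and $p/k\to\infty$, the theorem follows after renaming $\varepsilon$. ∎

### A.6 Proof of Proposition 5.1

Take $\beta=(b,b,0,\dots,0)$ with $b=\sqrt{\log p}/(2(1-\rho))$. Then $R(\beta)\le2$, and
$$x_1^TX\beta=x_2^TX\beta=\tfrac12\sqrt{\log p},\qquad\|X\beta\|^2=\tfrac14(\kappa+1)\log p .$$
With probability tending to one, both of the following hold.

- $|x_j^Ty|<\sqrt{\log p}$ for $j=1,2$.
- At least $p^{1/3}$ indices $j$ satisfy $|x_j^T\xi|>\sqrt{\log p}+1$. Indeed, the odd-indexed variables $x_j^T\xi$ are independent, and the expected count among them is $p^{1/2-o(1)}$.

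Suppose the final threshold satisfies $\lambda\ge\sqrt{\log p}$. The blocks evolve separately, so the first block never leaves zero. The loss is then at least $\|X\beta\|^2$.

Suppose instead that $\lambda<\sqrt{\log p}$. A fixed point of a sandwiched rule satisfies $\|X^T(y-X\hat\beta)\|_\infty\le\lambda$. So at least $p^{1/3}$ entries of $X^TX(\hat\beta-\beta)$ exceed 1 in absolute value. As $\|X\|_2^2\le2$, the loss is at least $p^{1/3}/2$, which exceeds $\frac14(\kappa+1)\log p$ for large $p$. ∎

## References

[1] Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv preprint.

[2] Bellec, P. C., Lecué, G. and Tsybakov, A. B. (2018). Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.* 46.

[3] Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37.

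[4] Bourgain, J. and Tzafriri, L. (1987). Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.* 57.

[5] Candès, E. J. and Plan, Y. (2009). Near-ideal model selection by $\ell_1$ minimization. *Ann. Statist.* 37.

[6] Chandrasekaran, G., Meka, R. and Stavropoulos, K. (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.

[7] Donoho, D. L., Johnstone, I. M., Hoch, J. C. and Stern, A. S. (1992). Maximum entropy and the nearly black object. *J. Roy. Statist. Soc. B* 54.

[8] Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81.

[9] Foster, D. P. and George, E. I. (1994). The risk inflation criterion for multiple regression. *Ann. Statist.* 22.

[10] Jin, J., Zhang, C.-H. and Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. *J. Mach. Learn. Res.* 15.

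[11] Johnstone, I. M. *Gaussian Estimation: Sequence and Wavelet Models*, Chapter 8. Book draft.

[12] Johnstone, I. M. and Silverman, B. W. (1997). Wavelet threshold estimators for data with correlated noise. *J. Roy. Statist. Soc. B* 59.

[13] Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. *J. Amer. Statist. Assoc.* 120.

[14] Liu, H. and Barber, R. F. (2018). Between hard and soft thresholding: optimal iterative thresholding algorithms. arXiv:1804.08841.

[15] Löwdin, P.-O. (1950). On the non-orthogonality problem connected with the use of atomic wave functions in the theory of molecules and crystals. *J. Chem. Phys.* 18.

[16] Marcus, A. W., Spielman, D. A. and Srivastava, N. (2015). Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.* 182.

[17] Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166.

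[18] Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.* 11.

[19] Rigollet, P. and Tsybakov, A. (2011). Exponential screening and optimal rates of sparse estimation. *Ann. Statist.* 39.

[21] She, Y. (2009). Thresholding-based iterative selection procedures for model selection and shrinkage. *Electron. J. Stat.* 3. arXiv:0812.5061.

[22] She, Y. (2016). On the finite-sample analysis of $\Theta$-estimators. *Electron. J. Stat.* 10.

[23] Su, W. and Candès, E. J. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.* 44.

[24] Zhang, C.-H. and Huang, J. (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Ann. Statist.* 36.

[25] Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*. arXiv:1402.1918.

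[26] Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.* 11. arXiv:1503.03188.

[27] Zuber, V. and Strimmer, K. (2011). High-dimensional regression and variable selection using CAR scores. *Stat. Appl. Genet. Mol. Biol.* 10.
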